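# Secure Repair for Distributed Storage: Beyond the Factor of Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to restore a lost share of a secret sharing scheme without a trusted dealer. A message of $k$ units is spread over $n=k+r+z$ nodes. Any $n-r$ nodes can decode it, and any $z$ passive colluding nodes must learn nothing, even during repair. For rate-optimal schemes, Huang and Bruck gave a generic protocol and a lower bound that differ by a factor of about two. We improve both. A new protocol repairs batches of Shamir shares with threshold $t=n-r$ using $t+t(t-1)/(2r)$ symbols per share. This beats the generic protocol for every $r\ge2$, by a factor that can approach two, and is within a factor $1.21$ of the best protocol that is linear over the field of the scheme. For linear repair of any linear rate-optimal scheme with non-secure repair bandwidth $W$, we prove the lower bound $(n-1)(W+1)/(k+2r-1)$, and we show that the denominator cannot be lowered for any $k$ and $r$. Finally, for arbitrary schemes and protocols that remain secure under repeated repair, we determine the tradeoff between share size and bandwidth up to absolute constant factors, and exactly at both ends.

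## I. Introduction

A storage system built on secret sharing must replace the shares of failed nodes. Sending the surviving shares to the replacement node would reveal the message, so the nodes have to compute the lost share by a secure protocol. We ask how much communication this takes. Throughout, $k,r,z\ge1$, and we write
$$n=k+r+z,\qquad t=n-r,\qquad h=n-z,\qquad d=n-1 .$$

Earlier solutions are of two kinds. Secure regenerating codes [3], [4] repair in one round and pay for security with larger shares. Interactive protocols leave the scheme unchanged. The enrollment protocol [5] is of the second kind, and its reduced form [6] repairs Shamir's scheme [2] with $t(t+1)/2$ symbols. Huang and Bruck [1] gave a two-round protocol for every linear scheme, and a lower bound for rate-optimal schemes. If $W$ is the non-secure repair bandwidth and a share has size one, their bounds on the optimal secure bandwidth $B$ are
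$$\frac{(n-1)W}{2(k+r-1)}\;\le\;B\;\le\;\frac{(n-1)(W+1)}{k+r}. \tag{1}$$
Here we have tightened their upper bound by not charging a node for pieces it sends to itself. They left open the case of larger shares, and asked whether interactive repair has a tradeoff between rate and bandwidth.

For $r=1$, repairing a linear rate-optimal scheme amounts to computing a sum of independent inputs. That problem goes back to Chor and Kushilevitz [7]. Sun [8] recently showed that its amortized cost is exactly $n(n-1)/(n-z)$; see also Yi et al. [9]. For $r\ge2$ the shares are dependent and there is a choice of repair function. Our protocols exploit both facts.

Our contributions are as follows.

In Section III we give a protocol for scalar linear rate-optimal schemes in which one set of pairwise keys protects $r$ repairs. For Shamir's scheme its amortized bandwidth is $t+t(t-1)/(2r)$. For example, when $n=100$ and $t=90$, the reduced enrollment protocol uses $4095$ symbols per share, the protocol of [1] uses $819$, and ours uses $490.5$. No protocol linear over the field of the scheme uses fewer than $454$.

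In Sections IV and V we sharpen the lower bound in (1). For linear repair of any linear rate-optimal scheme we prove
$$B\ge\frac{(n-1)(W+1)}{k+2r-1}.$$
The gap in (1) thus shrinks to $1+(r-1)/(k+r)$. For every $k$ and $r$ we construct schemes that attain the new bound asymptotically as $z\to\infty$, so this factor is the exact worst-case loss of the generic protocol among linear protocols.

In Section VI we drop both rate-optimality and linearity, and we require security under repeated repair. With shares $\alpha$ times the minimum size, the best possible bandwidth is within a factor of five, in either direction, of
$$\frac{n-1}{n-z}\left(1+\frac{n-1}{r+(\alpha-1)(n-z)}\right).$$
We find it exactly at both ends of the tradeoff, where the results also hold for the single-repair definition of [1]. For linear schemes and protocols with $k=r=1$ we find the whole curve.

## II. The repair model

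A scheme encodes a uniform message $\mathbf m$ into shares $\mathbf c=(c_1,\dots,c_n)$, such that any $t$ shares determine $\mathbf m$ and any $z$ shares are independent of $\mathbf m$. All random variables are finite. We choose the unit of information so that $H(\mathbf m)=k$. The scheme has *share size* $\alpha$ if $H(c_i)\le\alpha$ for all $i$. Necessarily $\alpha\ge1$, and the scheme is *rate-optimal* if $\alpha=1$. As in [1], a batch of independent instances may be repaired together. We treat a batch as one scheme and rescale the unit.

**Definition 1** (Secure repair [1]). A protocol for repairing node $e$ is a fixed finite schedule of fixed-length messages over private links. Each message is a function of the sender's share (node $e$ has none), its fresh private coins $u_i$, and the messages it has received in this run. Let $v_{ij}$ be the traffic in both directions on the link $\{i,j\}$, let $v_i$ be all traffic at node $i$, and let $\mathbf v$ be all traffic. The *view* of a set $A$ is $V_A=(c_A,u_A,v_A)$. We require:

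- (Repairability) $H(c_e\mid v_e)=0$.
- (Security) $I(\mathbf m;V_A)=0$ whenever $|A|=z$.

The *bandwidth* $B$ is the total length of $\mathbf v$.

A family of protocols, one for each $e$, is *secure under repeated repair* if the combined view of any $z$ nodes over any finite sequence of repairs is independent of $\mathbf m$. Its bandwidth is the maximum over $e$.

A *repair function* consists of functions $w_i$ of $c_i$, for $i\ne e$, that together determine $c_e$. Its size is $\sum_iH(w_i)$. For an $\mathbb F_q$-linear scheme, $W$ denotes the infimum of this size over $\mathbb F_q$-linear repair functions and all batch sizes. A protocol is *linear* if its coins are uniform vectors and all its messages are $\mathbb F_q$-linear.

Two standard observations support all our constructions.

**Lemma 1.** Consider a linear protocol. Suppose that for every $z$-set $A$ and every codeword with $c_A=0$, some choice of coins with $u_A=0$ makes all messages received by $A$ zero. Then the law of $V_A$ given $\mathbf c$ depends only on $c_A$. Hence such protocols are secure, also under repeated repair.

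*Proof.* Two codewords that agree on $A$ differ by a codeword with $c_A=0$. Adding the corresponding coins is a bijection of the coin space that matches the two views. Different runs are independent given $\mathbf c$, and $c_A$ is independent of $\mathbf m$. ∎

**Lemma 2.** Let $\mathcal C$ be a linear code over $\mathbb F_q$ on $n$ nodes. Suppose that the codewords vanishing on any given $z$ nodes form a space of dimension at least $M+N$, and those vanishing on any given $t$ nodes form a space of dimension at most $N$. If $q$ is large enough, there is a linear scheme with a message of $M$ symbols whose share vectors lie in $\mathcal C$.

*Proof.* By the Schwartz–Zippel lemma, some linear map $(\phi,\psi):\mathcal C\to\mathbb F_q^M\times\mathbb F_q^N$ is surjective on each space of the first kind, with $\psi$ injective on each space of the second kind. Encode $\mathbf m$ as a uniform codeword with $\phi=\mathbf m$ and $\psi=0$. Surjectivity gives security and injectivity gives decodability. ∎

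In particular, over a large field every MDS array code with $r$ parity nodes yields a rate-optimal scheme. Conversely, the shares of a linear rate-optimal scheme form such a code, by Lemma 3 below.

When $q\ge n$ we fix distinct $\xi_1,\dots,\xi_n\in\mathbb F_q$ and put $\mathbf f_i=(1,\xi_i,\dots,\xi_i^{h-1})$. Any $h$ of these row vectors form a basis of $\mathbb F_q^h$.

## III. Reusing keys across repairs

The reduced enrollment protocol [6] spends almost all of its bandwidth on pairwise keys, in the manner of [7]. We route $r$ repairs through $r$ different nodes and use the same keys for all of them. The masks have a product-matrix form [10].

Consider a scalar linear rate-optimal scheme. Choose a $t$-set $T$ containing $e$, and let $R$ consist of the other $r$ nodes. Then
$$c_j=\sum_{i\in T}g_{ij}c_i\qquad(j\in R),$$
and every square submatrix of $G=(g_{ij})$ is invertible.

We need a vector space $E$ and subspaces $E_{il}=E_{li}$. If $k=1$, let $E=E_{il}=\mathbb F_q$. If $k>1$, assume $q\ge n$ and let
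$$E=\textstyle\bigwedge^r\mathbb F_q^h,\qquad E_{il}=\mathbf f_i\wedge\bigwedge^{r-1}\mathbb F_q^h+\mathbf f_l\wedge\bigwedge^{r-1}\mathbb F_q^h .$$
In the second case $\dim E_{il}=\binom hr-\binom{h-2}r$. So in both cases
$$\frac{\dim E_{il}}{\dim E}=1-\frac{k(k-1)}{h(h-1)}=\frac{r(2k+r-1)}{h(h-1)}. \tag{2}$$

**Construction 1** (Key reuse). Take $r\dim E$ instances and split them into $r$ equal groups indexed by $R$. Regard the shares of node $i$ in group $j$ as a vector $c_i^{(j)}\in E$. Order $T$ with $e$ last.

1. For each pair $i<l$ in $T$, node $i$ sends a uniform key $\kappa_{il}\in E_{il}$ to node $l$. Put $\kappa_{li}=-\kappa_{il}$ and $\kappa_{ii}=0$. Each $i\in T$ computes the masks $s_i^{(j)}=\sum_{l\in T}\kappa_{il}\,g_{lj}$ for $j\in R$.
2. Each $i\in T\setminus\{e\}$ sends $c_i^{(j)}+s_i^{(j)}$ to node $j$, for each $j\in R$.
3. Each $j\in R$ sends to node $e$ the vector
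$$g_{ej}^{-1}\Big(c_j^{(j)}-\sum_{i\in T\setminus\{e\}}g_{ij}\big(c_i^{(j)}+s_i^{(j)}\big)\Big),$$
and node $e$ subtracts $s_e^{(j)}$.

**Theorem 1.** Construction 1 is secure under repeated repair and has bandwidth
$$t+\binom t2\frac{2k+r-1}{h(h-1)}.$$
For $k=1$ this equals $t+t(t-1)/(2r)$.

*Proof.* The matrix $\kappa$ is alternating, so $\sum_{i\in T}g_{ij}s_i^{(j)}=0$. The message in Step 3 is therefore $c_e^{(j)}+s_e^{(j)}$, which proves repairability. The protocol sends $\binom t2\dim E_{il}+rt\dim E$ symbols to repair $r\dim E$ symbols, and (2) gives the bandwidth.

For security we apply Lemma 1. Let $c_A=0$, and put $T'=T\setminus A$ and $J=R\cap A$, so that $|T'|=k+|J|$. Set every key involving a node of $A$ to zero. Let $G'$ be the $T'\times J$ submatrix of $G$, and let $Y$ be the $T'\times J$ matrix with entries $c_i^{(j)}\in E$. The nodes of $A$ hold zero shares in every group, so
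$$G'^{\mathsf T}Y=0 .$$

It suffices to find an alternating $T'\times T'$ matrix $\kappa$ with $\kappa_{il}\in E_{il}$ and $\kappa G'=-Y$. Indeed, all messages to $J$ in Step 2 then vanish. If $e\in A$, the messages in Step 3 vanish too, because $c_e$ and $s_e$ are zero.

If $k=1$, take a left inverse $P$ of $G'$ and put $\kappa=P^{\mathsf T}Y^{\mathsf T}-YP$. This matrix is alternating, and
$$\kappa G'=P^{\mathsf T}(G'^{\mathsf T}Y)^{\mathsf T}-Y=-Y.$$

If $k>1$, use the basis $\mathbf f_Q=\bigwedge_{i\in Q}\mathbf f_i$ of $E$, where $Q$ runs over the $r$-subsets of $[n]\setminus A$. Write $Y=\sum_QY_Q\mathbf f_Q$ with scalar matrices $Y_Q$, each of which satisfies $G'^{\mathsf T}Y_Q=0$. Only $r-|J|$ nodes of $[n]\setminus A$ lie outside $T'$, so $|Q\cap T'|\ge|J|$. Hence $G'$ has a left inverse $P_Q$ whose columns vanish outside $Q$. Put
$$\kappa=\sum_Q\big(P_Q^{\mathsf T}Y_Q^{\mathsf T}-Y_QP_Q\big)\mathbf f_Q .$$
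As before, $\kappa$ is alternating and $\kappa G'=-Y$. The $(i,l)$ entry of the term for $Q$ vanishes unless $Q$ contains $i$ or $l$, and in that case $\mathbf f_Q\in E_{il}$. ∎

For Shamir's scheme $W=t$ (Lemma 5), and the upper bound in (1) is $(t+1)(n-1)/(r+1)$. Construction 1 saves
$$\frac{r-1}{r+1}\left(1+\frac{t(t-1)}{2r}\right)$$
symbols per share, which is positive for all $r\ge2$. As $t\to\infty$, the ratio of the two bandwidths tends to $2r/(r+1)$.

## IV. Vector linear repair with piggybacks

We next extend the protocol of [1] by letting each node add a vector of its own to its second-round message, at no cost.

**Construction 2** (Two-round repair). Let $q\ge n$, and suppose that every codeword satisfies
$$\sum_{i\ne e}\big(P_iX_i+y_i\mathbf f_i\big)=Z .$$
Here $P_i$ is a fixed $p\times\beta_i$ matrix. The $\beta_i\times h$ matrix $X_i$ and the column $y_i$ are linear functions of $c_i$, and $Z$ is an injective linear function of $c_e$.

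1. Each $i\ne e$ chooses columns $x_{i1},\dots,x_{in}$ uniformly subject to $\sum_jx_{ij}\mathbf f_j=X_i$, and sends $x_{ij}$ to each node $j\ne i$.
2. Each $j\ne e$ sends $s_j=y_j+\sum_{i\ne e}P_ix_{ij}$ to node $e$.
3. Node $e$ forms $s_e=\sum_{i\ne e}P_ix_{ie}$ and recovers $Z=\sum_js_j\mathbf f_j$.

**Theorem 2.** Construction 2 is secure under repeated repair and sends $d\,(p+\sum_i\beta_i)$ symbols.

*Proof.* Repairability and the count are immediate. Let $c_A=0$. For $i\in A$ take all $x_{ij}=0$. For $i\notin A$ expand $X_i$ in the basis $\{\mathbf f_j:j\notin A\}$, so that $x_{ij}=0$ for $j\in A$. Then $A$ receives zeros in Step 1, and $s_j=0$ for $j\in A$. If $e\in A$, then $\sum_{j\notin A}s_j\mathbf f_j=Z=0$, which forces every $s_j$ to vanish. Lemma 1 applies. ∎

Take $y_i=0$, and let the columns of $X_i$ be the inputs to a linear repair function in $h$ instances. This recovers the protocol of [1], with the upper bound in (1).

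The following code makes use of the extra term. It is a piggybacked Reed–Solomon code [12], and its second check has the bivariate form used by Wang and Zhang [11].

**Construction 3** (Piggybacked code). Let $\mathbf p_i=(1,\xi_i,\dots,\xi_i^{r-1})^{\mathsf T}$. Node $i$ stores a row $x_i\in\mathbb F_q^h$ and a column $y_i\in\mathbb F_q^r$ whose first entry is zero. The code is defined by
$$\sum_i\mathbf p_iy_i^{\mathsf T}=0,\qquad\sum_i\big(\mathbf p_ix_i+y_i\mathbf f_i\big)=0 .$$

A share has $\ell=k+2r-1$ symbols, and there are $r(r-1)+rh=r\ell$ checks. If a codeword is supported on $r$ nodes, the first equation gives $y=0$ and the second then gives $x=0$. So the code is MDS, and for large $q$ it yields a rate-optimal scheme.

The matrix $\mathbf p_ex_e+y_e\mathbf f_e$ determines $c_e$, since its first row is $x_e$ and its first column then gives $y_e$. Construction 2 thus applies to every node, with $p=r$ and $\beta_i=1$. The bandwidth is
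$$\frac{(n-1)(n+r-1)}{k+2r-1}. \tag{3}$$

## V. Lower bounds for rate-optimal schemes

We begin with the structure of rate-optimal schemes. The first part of the following lemma also appears in [1].

**Lemma 3.** In a rate-optimal scheme, any $t$ shares are independent, have entropy one each, and determine $\mathbf c$. Every secure protocol satisfies $I(\mathbf c;V_A\mid c_A)=0$ for all $|A|\le z$.

*Proof.* For disjoint $A$ and $S$ of sizes $z$ and $k$,
$$k=I(\mathbf m;c_S\mid c_A)\le H(c_S\mid c_A)\le k .$$
Hence $H(c_S\mid c_A)=k$ and $H(c_S\mid\mathbf m,c_A)=0$. As $A$ and $S$ are arbitrary, each share has entropy one and is independent of any $t-1$ others, and $(\mathbf m,c_A)$ determines $\mathbf c$. This proves the first claim. It also proves the second for $|A|=z$, since $I(\mathbf c;V_A\mid c_A)\le I(\mathbf m;V_A\mid c_A)=0$.

For smaller $A$, fix a $t$-set $T\supset A$. For each $i\in T\setminus A$ there is a $z$-set between $A$ and $T\setminus\{i\}$. So the law of $V_A$ given $c_T$ does not depend on $c_i$. The support of $c_T$ is a product set, so this law depends only on $c_A$. ∎

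The lower bound in [1] is stated for all protocols, but its proof takes as given that the traffic $v_i$ determines the input $w_i$ of a repair function. We prove this premise for linear protocols.

**Lemma 4.** In a linear protocol for a linear scheme, there are matrices $D_i$ such that $c_e=\sum_{i\ne e}D_ic_i$ and $D_ic_i$ is a linear function of $v_i$.

*Proof.* The protocol can be run on arbitrary vectors $c_i$. Its output is a linear function of $v_e$, and so has the form $\sum_iD_ic_i+\sum_iD_i'u_i$. Correctness on the zero codeword gives $D_i'=0$.

Suppose that $v_i=0$ in some run. Keep $(c_i,u_i)$ and set the data of all other nodes to zero. By induction along the schedule, all traffic in the new run is zero. Hence its output $D_ic_i$ is zero. By linearity, $D_ic_i$ is a linear function of $v_i$. ∎

**Theorem 3.** Consider any rate-optimal scheme and any secure protocol for node $e$, and put $\omega=\sum_{i=1}^nI(c_i;v_i)$. Then
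$$B\ge\frac{(n-1)\,\omega}{k+2r-1}\qquad\text{and}\qquad B\ge I(\mathbf c;\mathbf v)+\frac{zt\,\omega}{n(k+2r-1)}. \tag{4}$$
If the scheme and the protocol are linear, then
$$B\ge\frac{(n-1)(W+1)}{k+2r-1}\qquad\text{and}\qquad B\ge W+\frac{zt\,(W+1)}{n(k+2r-1)}. \tag{5}$$

*Proof.* Relabel the nodes by a uniformly random permutation, and let $\mathbb E$ denote the average over it. Put $A=[z]$ and $S=\{z+1,\dots,t\}$. Let $X_j=(c_j,v_j)$ for $j\le z$, and $X_j=v_j$ for $j>z$. Define
$$\theta=\mathbb E\,I(c_{z+1};v_{z+1},X_A)\ge\frac\omega n,\qquad \epsilon_j=\frac{\mathbb E\,H(v_j\mid X_{[j-1]})}{n-j}\quad(1\le j\le t).$$

We first show that $\epsilon_j$ is nonincreasing. Given $X_{[j-1]}$, the traffic $v_j$ is determined by the $n-j$ links $v_{jl}$ with $l>j$. By subadditivity, $\mathbb E\,H(v_{j,j+1}\mid X_{[j-1]})\ge\epsilon_j$. Since $X_j$ and $v_{j+1}$ both contain $v_{j,j+1}$,
$$(n-j-1)\epsilon_{j+1}\le\mathbb E\,H(v_{j+1}\mid X_{[j-1]})-\mathbb E\,H(v_{j,j+1}\mid X_{[j-1]})\le(n-j)\epsilon_j-\epsilon_j .$$

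Next,
$$k\theta\overset{(a)}{\le}\mathbb E\,I(c_S;v_S,X_A)\overset{(b)}{\le}\mathbb E\,H(v_S\mid X_A)\overset{(c)}{=}\sum_{j=z+1}^t(n-j)\epsilon_j\le\frac{k(k+2r-1)}2\,\epsilon_{z+1}.$$
Here (a) holds because the shares in $S$ are independent, (b) holds because $c_S$ is independent of $X_A$ by Lemma 3, and (c) is the chain rule. Therefore
$$\epsilon_j\ge\frac{2\theta}{k+2r-1}\qquad(j\le z+1). \tag{6}$$
Each link has two ends, so $B\ge\binom n2\epsilon_1$. This proves the first bound in (4).

For the second bound, let $j\le z$. Lemma 3 for the set $[j]$ gives $I(v_j;\mathbf c\mid X_{[j-1]},c_j)=0$. Hence
$$\mathbb E\,I(v_j;\mathbf c\mid X_{[j-1]})=\mathbb E\,I(v_j;c_j\mid X_{[j-1]})\le\mathbb E\,I(c_j;v_j,X_{[j-1]})\le\theta .$$
It follows that
$$\begin{aligned}H(\mathbf v\mid\mathbf c)&\ge\sum_{j=1}^z\mathbb E\,H(v_j\mid X_{[j-1]},\mathbf c)\ge\sum_{j=1}^z\big((n-j)\epsilon_j-\theta\big)\\&\ge\theta\sum_{j=1}^z\left(\frac{2(n-j)}{k+2r-1}-1\right)=\frac{zt\,\theta}{k+2r-1},\end{aligned}$$
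where the last inequality is (6). Now use $B\ge H(\mathbf v)=I(\mathbf c;\mathbf v)+H(\mathbf v\mid\mathbf c)$.

In the linear case put $w_i=D_ic_i$, as in Lemma 4. Then $I(c_i;v_i)\ge H(w_i)$ for $i\ne e$, and $I(c_e;v_e)=1$, so $\omega\ge W+1$. A basis chosen from the symbols of the $w_i$ is again a repair function, and its size is their joint entropy. Thus $I(\mathbf c;\mathbf v)\ge W$. ∎

The premise of [1] alone implies that $\omega$ is at least one plus the size of a repair function. Since $k+2r-1\le2(k+r-1)$, the first bound in (4) improves the lower bound in (1) whenever that premise holds. The second bound in (5) shows that security always costs more than $W$.

To compare with our constructions we need their values of $W$. We use the usual correspondence between linear repair and dual codewords [13].

**Lemma 5.** Suppose that the shares form an MDS code defined by $\sum_iM(\xi_i)c_i=0$, where $M(x)$ is a polynomial matrix of degree at most $\Delta$. Then $W\ge n-1-\Delta$.

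*Proof.* Batching preserves the hypothesis. Let a share have $\ell$ symbols. A linear repair function gives an identity $c_e+\sum_{i\ne e}D_ic_i=0$ on the code, and its size is at least $\sum_i\operatorname{rank}D_i/\ell$. So there is a matrix $Q$ with $QM(\xi_e)=I$ and $QM(\xi_i)=D_i$. The polynomial $\det QM(x)$ is nonzero and has degree at most $\Delta\ell$. It vanishes at $\xi_i$ to order at least $\ell-\operatorname{rank}D_i$. Summing over $i\ne e$ gives the claim. ∎

The shares of Shamir's scheme and of its ramp version form a Reed–Solomon code. After rescaling the shares we have $\Delta=r-1$, and so $W=t$. For Construction 3 we have $\Delta=h-1$, and so $W\ge z$.

**Corollary 1.** Among $\mathbb F_q$-linear protocols the following hold.

1. For Shamir's scheme, Construction 1 is optimal within a factor $(1+\sqrt2)/2<1.21$ for all $n$ and $t$. The factor tends to $1$ as $z/r$ tends to $0$ or to $\infty$.
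2. For the ramp version with $k,r$ fixed and $z\to\infty$, it is asymptotically optimal within a factor $1+\frac{(k-1)(r-1)}{2h(h-1)}<\frac98$.
3. For all $k$ and $r$, the first bound in (5) is attained by Construction 3 up to a factor $1+o(1)$ as $z\to\infty$.

*Proof.* For the first claim put $y=z/r$. The upper bound is $t(1+y/2)$. Since $(t+1)/n\ge y/(1+y)$, the second bound in (5) is at least $t\big(1+\frac{y^2}{2(1+y)}\big)$. The ratio is at most $1+y/(y^2+2y+2)$, which is largest at $y=\sqrt2$.

For the second claim, compare Theorem 1 with the first bound in (5), and use
$$(2k+r-1)(k+2r-1)=2h(h-1)+(k-1)(r-1),\qquad (k-1)(r-1)\le(h-2)^2/4 .$$

For the third, the ratio of (3) to the bound is at most $(n+r-1)/(z+1)$. ∎

## VI. The tradeoff between share size and bandwidth

Let $B^*(\alpha)$ be the infimum of the bandwidth over all schemes of share size $\alpha$ and all protocols secure under repeated repair. No linearity is assumed, and the number of rounds is unrestricted. Put
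$$\sigma=r+(\alpha-1)h,\qquad\Lambda(\alpha)=\frac dh\left(1+\frac d\sigma\right).$$

**Theorem 4.** For all $k,r,z\ge1$ and $\alpha\ge1$,
$$\tfrac15\Lambda(\alpha)\le B^*(\alpha)\le5\Lambda(\alpha).$$
Moreover,
$$B^*(1)=\Lambda(1)=\frac{(n-1)(n+r-1)}{r(n-z)},\qquad B^*(\alpha)=\frac{2d}{k+2r-1}\quad\text{for }\alpha\ge\frac{2d}{k+2r-1}.$$
These two exact values also hold if only Definition 1 is required.

The first exact value always exceeds the second, so a tradeoff exists under either definition. The second is the minimum bandwidth of one-round secure codes [3], which interaction therefore cannot lower. For $k=1$, and either $z=1$ or $r=1$, Construction 1 meets $B^*(1)$ and is optimal among all protocols.

### A. Upper bounds

Ye and Barg [14, Theorems III.1 and III.2] construct, for $q\ge rn$, an MDS array code with $r$ parity nodes in which every node has a linear repair function using a fraction $1/r$ of each other share. Lemma 2 and Construction 2 give $B^*(1)\le\frac dh(1+\frac dr)=\Lambda(1)$. This also proves $B^*(\alpha)\le5\Lambda(\alpha)$ when $\sigma\le5r$.

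For larger shares we use the layered codes of Tian et al. [15].

**Construction 4** (Layered scheme). Fix $1\le\mu\le d$. Every set of $\mu+1$ nodes, called a layer, stores one symbol per node, and these symbols sum to zero. Apply Lemma 2 to this code. Repair each lost symbol by the cheaper of two methods:

1. Use Construction 2 with $y_i=0$, at an amortized cost of $(\mu+1)d/h$ symbols.
2. The other $\mu$ nodes of the layer exchange pairwise keys. Each masks its symbol with the signed sum of its keys and sends the result to $e$. This costs $\binom{\mu+1}2$ symbols.

The second method also satisfies Lemma 1. If $e\notin A$, take all keys zero. If $e\in A$, the symbols of the layer outside $A$ sum to zero, so keys among their holders can cancel them.

Each node stores $\binom d\mu$ symbols. Enlarging a set of $s$ nodes by one node raises the dimension of the subcode supported on it by the number of layers that contain the new node and meet the set. This number is $\binom d\mu-\binom{d-s}\mu$. Lemma 2 therefore gives a message of $\sum_{s=r}^{h-1}\big[\binom d\mu-\binom{d-s}\mu\big]$ symbols, and a share size $\alpha_\mu$ with
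$$\frac1{\alpha_\mu}=1-\frac1k\sum_{s=r}^{h-1}\frac{\binom{d-s}\mu}{\binom d\mu}. \tag{7}$$
For $\mu=1$, the share size and the bandwidth both equal $2d/(k+2r-1)$.

In general put $x=\mu h/d$. The summand in (7) is at most $\exp(-s\mu/d)$. The average of this function over $r\le s<h$ is at most its average over $1\le s<h$. By convexity, the latter is at most its mean over the interval $[0,h]$, which is $(1-\exp(-x))/x\le2/(2+x)$. Hence $\alpha_\mu\le1+2/x$, and the bandwidth is at most
$$\left(1+\frac2x\right)\min\left(\frac x2,1\right)\frac{(\mu+1)d}h\le\frac{2(\mu+1)d}h .$$
If $\sigma>5r$, take $\mu=\lceil2d/(\sigma-r)\rceil\le d$. Then $\alpha_\mu\le\alpha$, and the bandwidth is at most $\frac dh(4+5d/\sigma)\le5\Lambda(\alpha)$.

### B. Lower bounds

Our tool is the fractional partition functional from secret key agreement [16], [17]. Everything seen by the adversary is treated as public discussion, and only the links among the other nodes can increase the functional. We write $|v_{ij}|$ for the length of $v_{ij}$.

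**Lemma 6.** Consider one repair of node $e$ and a set $A$ with complement $\bar A$. Let $\hat c_i=c_i$ for $i\ne e$, and let $\hat c_e$ be constant. Let $P$ determine $\hat c_A$, with $(P,\mathbf c)$ independent of the coins, and put $P'=(P,u_A,v_A)$. Let weights $\lambda_S\ge0$, for $S\subseteq\bar A$, satisfy $\sum_{S\ni i}\lambda_S=1$ for every $i\in\bar A$. Define
$$\Phi(Y\mid P)=\sum_S\lambda_SH(Y_S\mid P)-H(Y_{\bar A}\mid P).$$
Then
$$\Phi(\mathbf c\mid P')-\Phi(\hat{\mathbf c}\mid P)\le\sum_{\{i,j\}\subseteq\bar A}\Big(1-\sum_{S\supseteq\{i,j\}}\lambda_S\Big)|v_{ij}| .$$

*Proof.* Follow the schedule. For $i\in\bar A$, let $Y_i$ consist of $\hat c_i$, $u_i$ and the messages received so far from $\bar A$. Let $Q$ consist of $P$, $u_A$ and the traffic so far at $A$. The coins are independent, so initially $\Phi(Y\mid Q)=\Phi(\hat{\mathbf c}\mid P)$.

A message sent by $A$ is a function of $Q$ and changes nothing. A message $F$ from $i\in\bar A$ to $A$ is a function of $(Y_i,Q)$. It changes $\Phi$ by
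$$I(F;Y_{\bar A}\mid Q)-\sum_S\lambda_SI(F;Y_S\mid Q)\le H(F\mid Q)-\sum_{S\ni i}\lambda_SH(F\mid Q)=0 .$$
A message $F$ from $i$ to $j$ within $\bar A$ changes $H(Y_S\mid Q)$ only if $j\in S$ and $i\notin S$, and then by at most $H(F)$. These sets have total weight $1-\sum_{S\supseteq\{i,j\}}\lambda_S$.

At the end $Q=P'$, and each $c_i$ with $i\in\bar A$ is a function of $(Y_i,P')$. Thus
$$\Phi(Y\mid P')-\Phi(\mathbf c\mid P')=\sum_S\lambda_SH(Y_S\mid c_S,P')-H(Y_{\bar A}\mid c_{\bar A},P')\ge0 .$$
The inequality follows by conditioning each term on all of $c_{\bar A}$ and applying the fractional form of Shearer's inequality [18]. ∎

*Proof of the lower bounds in Theorem 4.* Again label the nodes at random. Averaging also over the failed node, let $a$ be the mean length of a link at the failed node, and $b$ the mean length of any other link. Then
$$B\ge da+\binom d2b. \tag{8}$$

*A cut-set bound.* This step follows [3], [22]. For $e\notin U$, the share $c_e$ is determined by $c_U$, the coins of $U\cup\{e\}$, and the messages sent by the remaining nodes. If $s$ nodes remain, then on average $H(c_e\mid c_U)\le sB/d$. The chain rule applied to $k\le H(c_{z+1},\dots,c_t\mid c_{[z]})$ gives
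$$k\le\sum_{s=r}^{h-1}\min\left(\alpha,\frac{sB}d\right). \tag{9}$$
In particular,
$$B\ge\frac{2d}{k+2r-1}. \tag{10}$$
We also claim that
$$B\ge\frac{d\alpha}{2\sigma}. \tag{11}$$
For $\alpha\ge2$ this follows from (10), since $\sigma\ge\alpha h/2$. For $\alpha<2$, put $\delta=k(\alpha-1)/\alpha$ and $u=\lfloor2\delta\rfloor+1\le k$. In (9), bound the first $u$ terms by $sB/d$ and the others by $\alpha$. This gives
$$\frac{\alpha u}2\le\alpha(u-\delta)\le u\left(r+\frac{u-1}2\right)\frac Bd\le\frac{u\sigma B}d,$$
which proves (11).

*Links away from the failed node.* Fix $1\le j\le z$, and let nodes $z-j+1,\dots,z$ fail in turn. Put $P_{z-j}=c_{[z-j]}$. Let $P_i$ consist of $P_{i-1}$ together with the coins and traffic of $[i]$ in the repair of node $i$. Thus $P_i$ determines $c_{[i]}$. Let $G_i=\mathbb E\,H(c_S\mid P_i)/k$, where $S$ is a uniform $k$-subset of $[n]\setminus[i]$. Then $G_{z-j}\le\alpha$. Also $G_z\ge1$, because $\mathbf m$ is independent of $P_z$ and is determined by $(c_S,P_z)$.

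Apply Lemma 6 to the repair of node $i$, with $A=[i]$ and $P=P_{i-1}$. Put $\nu=n-i$, and give equal weights, of total $\nu/k$, to the $k$-subsets of $\bar A$. Each link has coefficient $(\nu-k)/(\nu-1)$, so
$$\nu(G_i-G_{i-1})+\mathbb E\,I(c_{\bar A};P_i\mid P_{i-1})\le\nu(\nu-k)\frac b2 .$$
The share $c_i$ is a function of $P_i$. It is also a function of the other shares, and hence of $(c_{\bar A},P_{i-1})$. So the mean of the mutual information is at least $\mathbb E\,H(c_i\mid P_{i-1})$, which is at least $G_{i-1}$ by subadditivity. Dividing by $\nu(\nu-1)$ gives
$$\frac{G_i}{\nu-1}-\frac{G_{i-1}}\nu\le\frac{\nu-k}{\nu-1}\cdot\frac b2 .$$
These inequalities telescope to
$$\frac1{h-1}-\frac\alpha{h+j-1}\le\frac b2\sum_{\nu=h}^{h+j-1}\frac{\nu-k}{\nu-1}.$$
Put $y=(\alpha-1)(h-1)$. The left side equals $(j-y)/((h-1)(h+j-1))$. Each summand is at most $(r+j-1)/(h+j-2)$, and $(h+j-2)/(h+j-1)\ge(h-1)/h$. Therefore
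$$\frac b2\ge\frac{j-y}{jh(r+j-1)}. \tag{12}$$

*General $\alpha$.* If $2y<z$, take $j=\lfloor2y\rfloor+1$ in (12) to get $b/2\ge1/(4h\sigma)$, and apply (8). If $2y\ge z$, then $d=h-1+z\le2\alpha h$, and we apply (11). In either case
$$B\ge\frac{d(d-1)}{4h\sigma}.$$
Moreover $\frac dh(1+\frac1r)\le\frac{2d}{h+r-1}\le B$ by (10). Hence
$$\Lambda(\alpha)=\frac dh\left(1+\frac1\sigma\right)+\frac{d(d-1)}{h\sigma}\le5B .$$

*The case $\alpha=1$.* With $j=1$, (12) gives $b/2\ge1/(hr)$.

Now take a $z$-set $A$ not containing $e$, and let $P=c_A$. Give equal weights, of total one, to the $k$-subsets of $\bar A$ that contain $e$. Give weight $r/(h-1)$ to $\bar A\setminus\{e\}$. By Lemma 3, $\Phi(\mathbf c\mid P')=\Phi(\mathbf c\mid c_A)$. Replacing $\hat c_e$ by $c_e$ raises the conditional entropy of each weighted $k$-set containing $e$ by one, and leaves that of $\bar A$ unchanged. So the left side in Lemma 6 equals one.

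A link at $e$ has coefficient $r/(h-1)$. Any other link in $\bar A$ has coefficient $r(k-1)/((h-1)(h-2))$; there are no such links if $h=2$. Averaging gives
$$a+(k-1)\frac b2\ge\frac1r .$$
By (8),
$$B\ge d\left(a+(k-1)\frac b2+(d-k)\frac b2\right)\ge d\left(\frac1r+\frac{d-k}{hr}\right)=\Lambda(1).$$
This case and (10) each use only one repair at a time. ∎

### C. The whole curve for linear repair with $k=r=1$

**Theorem 5.** Let $k=r=1$. Among linear schemes with linear protocols secure under repeated repair, the infimum of the bandwidth at share size $\alpha\ge1$ is
$$\max_{\mu\in\{0,\dots,d-1\}}(\mu+1)\left(d-\frac{\mu\alpha}2\right).$$

*Proof.* Construction 4 with the second method attains $\alpha=d/\mu$ and $B=d(\mu+1)/2$, for $1\le\mu\le d$. Space sharing attains the segments between these points, which form the stated curve.

For the converse, measure dimensions in units of the message. In the repair of $e$, the link $\{i,e\}$ and the view of the other $z$ nodes together determine $\mathbf m$. Hence $a\ge1$.

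Fix a node $i$ and number the others $1,\dots,d$. For each $l$, let the $z$ nodes outside $\{i,l\}$ fail in turn. By security and linearity, every message arises in an execution in which their combined view is zero. Choose such executions linearly in the message, and let $U_l$ be the resulting space of values of $c_i$. On these executions each of $c_i$ and $c_l$ determines the message, so $\dim U_l=1$.

Let $D^j$ be the matrix of node $i$ in Lemma 4 for the repair of $j$. On the executions defining $U_j$ we have $c_j=D^jc_i$, so $D^j$ is injective on $U_j$. On those defining $U_l$ with $l\ne j$, node $i$ has nonzero traffic in the repair of $j$ only on the link $\{i,l\}$. So $\dim D^jU_l$ is at most the length of that link.

We now use the subspace iteration of Prakash and Krishnan [19] and Duursma [20]. Put $U_j^0=U_j$ and $U_j^{s+1}=U_j^s\cap\sum_{l<j}U_l^s$. Then
$$\sum_j\big(\dim U_j^s-\dim U_j^{s+1}\big)=\dim\sum_jU_j^s\le\alpha,$$
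so $\sum_j\dim U_j^s\ge d-s\alpha$. Also, since $D^jU_l^{s+1}$ lies in both $D^jU_l^s$ and $\sum_{l'<l}D^jU_{l'}^s$,
$$\dim U_j^{s+1}\le\dim\sum_{l<j}D^jU_l^s\le\sum_{l<j}\big(\dim D^jU_l^s-\dim D^jU_l^{s+1}\big).$$
Sum over $j$ and over $0\le s<\mu$, and average over $i$ and the numbering. This gives $\mu d-\binom{\mu+1}2\alpha\le\binom d2b$. Together with $a\ge1$ and (8), it proves the bound. ∎

## VII. Concluding remarks

Both sides of the factor-two gap in [1] can be improved. For Shamir's scheme with $1\ll r\ll n$, the generic protocol uses about twice the bandwidth that linear repair needs. For $r\ll k$ it is nearly optimal among linear protocols on every linear rate-optimal scheme, and the slack was in the lower bound. Larger shares reduce the bandwidth at the rate given by Theorem 4.

Several questions remain open. We have not found the exact optimum for Shamir's scheme at all parameters. Our bounds for it concern $\mathbb F_q$-linear protocols; protocols that are linear only over a subfield may have a smaller $W$ [13]. The interior of the tradeoff is determined here only up to constant factors, except in Theorem 5, and only under repeated repair. Tian [21] recently removed the linearity assumption from the non-secure analogue of Theorem 5, and it would be interesting to do the same here. Active adversaries are outside the scope of this paper.

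## References

[1] W. Huang and J. Bruck, "Generic secure repair for distributed storage," arXiv:1706.00500, 2017.

[2] A. Shamir, "How to share a secret," *Commun. ACM*, 1979.

[3] S. Pawar, S. El Rouayheb and K. Ramchandran, "Securing dynamic distributed storage systems against eavesdropping and adversarial attacks," *IEEE Trans. Inf. Theory*, 2011.

[4] R. Tandon, S. Amuru, T. C. Clancy and R. M. Buehrer, "Toward optimal secure distributed storage systems with exact repair," *IEEE Trans. Inf. Theory*, 2016.

[5] D. R. Stinson and R. Wei, "Combinatorial repairability for threshold schemes," *Des. Codes Cryptogr.*, 2018.

[6] T. M. Laing and D. R. Stinson, "A survey and refinement of repairable threshold schemes," *J. Math. Cryptol.*, 2018.

[7] B. Chor and E. Kushilevitz, "A communication-privacy tradeoff for modular addition," *Inf. Process. Lett.*, 1993.

[8] H. Sun, "The capacity of interactive secure summation," arXiv:2610.29954, 2026.

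[9] L. Yi, J. Zhu, K. Wan and X. Tang, "The capacity of information-theoretic secure aggregation in federated learning," arXiv:2606.07277, 2026.

[10] K. V. Rashmi, N. B. Shah and P. V. Kumar, "Optimal exact-regenerating codes for distributed storage at the MSR and MBR points via a product-matrix construction," *IEEE Trans. Inf. Theory*, 2011.

[11] A. Wang and Z. Zhang, "Exact cooperative regenerating codes with minimum-repair-bandwidth for distributed storage," *Proc. IEEE INFOCOM*, 2013.

[12] K. V. Rashmi, N. B. Shah and K. Ramchandran, "A piggybacking design framework for read- and download-efficient distributed storage codes," *IEEE Trans. Inf. Theory*, 2017.

[13] V. Guruswami and M. Wootters, "Repairing Reed–Solomon codes," *IEEE Trans. Inf. Theory*, 2017.

[14] M. Ye and A. Barg, "Explicit constructions of high-rate MDS array codes with optimal repair bandwidth," arXiv:1604.00454, 2016.

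[15] C. Tian, B. Sasidharan, V. Aggarwal, V. A. Vaishampayan and P. V. Kumar, "Layered exact-repair regenerating codes via embedded error correction and block designs," *IEEE Trans. Inf. Theory*, 2015.

[16] I. Csiszár and P. Narayan, "Secrecy capacities for multiterminal channel models," *IEEE Trans. Inf. Theory*, 2008.

[17] A. A. Gohari and V. Anantharam, "Information-theoretic key agreement of multiple terminals, Part I," *IEEE Trans. Inf. Theory*, 2010.

[18] M. Madiman and P. Tetali, "Information inequalities for joint distributions, with interpretations and applications," *IEEE Trans. Inf. Theory*, 2010.

[19] N. Prakash and M. N. Krishnan, "The storage-repair-bandwidth trade-off of exact repair linear regenerating codes for the case $d=k=n-1$," *Proc. IEEE ISIT*, 2015.

[20] I. M. Duursma, "Shortened regenerating codes," *IEEE Trans. Inf. Theory*, 2019.

[21] C. Tian, "Exact storage–repair-bandwidth tradeoff for $(n,k,d=k)$ exact-repair regenerating codes," arXiv:2611.40189, 2026.

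[22] A. G. Dimakis, P. B. Godfrey, Y. Wu, M. J. Wainwright and K. Ramchandran, "Network coding for distributed storage systems," *IEEE Trans. Inf. Theory*, 2010.
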